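# A Product Inequality and Sharp Necessary Conditions for Sparsity Pattern Recovery with Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how far the conditions of Fletcher, Rangan and Goyal for sparsity pattern recovery can be improved by a free choice of estimator and nonadaptive measurement matrix. The main result is a nonasymptotic inequality for signals with independent components in white Gaussian noise. For every matrix, the probability of detecting the whole pattern is at most the product of the componentwise detection probabilities, each computed without interference and with the sign known. Orthogonal columns attain this product for nonnegative signals.

For $k$-sparse vectors in $\mathbb R^n$, with $k\to\infty$, $k\le n/2$ and average column energy at most one, it follows that every scheme needs
$$(2-o(1))\,\frac{k\big(\sqrt{\log(n-k)}+\sqrt{\log k}\big)^2}{\mathsf{MAR}\cdot\mathsf{SNR}}$$
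measurements for the worst signal of a given signal-to-noise ratio (SNR) and minimum-to-average ratio (MAR). Thresholding with a Gaussian matrix is therefore asymptotically within a factor $1+\mathsf{SNR}$ of the best scheme. When $k=o(n)$ and $\mathsf{MAR}\cdot\mathsf{SNR}$ is fixed, this bound and the classical capacity bound together determine the optimal number of measurements to first order. We also treat partial recovery and the Gaussian multiple-access channel.

**Index Terms**—compressed sensing, measurement design, multiple-access channels, shift inequalities, strong converse, support recovery, thresholding

## I. INTRODUCTION

Let $x\in\mathbb R^n$ have $k$ nonzero entries, and suppose their positions must be found from $y=Ax+d$, where $A\in\mathbb R^{m\times n}$ is known and $d$ is white Gaussian noise. For i.i.d. Gaussian $A$, Fletcher, Rangan and Goyal [1] showed that maximum likelihood (ML) detection needs about $2k\log(n-k)/(\mathsf{MAR}\cdot\mathsf{SNR})+k$ measurements. They also showed that thresholding succeeds with about $2(1+\mathsf{SNR})kL(n,k)/(\mathsf{MAR}\cdot\mathsf{SNR})$ measurements, where
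$$L(n,k)=\Big(\sqrt{\log(n-k)}+\sqrt{\log k}\Big)^2 .$$
The two conditions differ by a factor of up to $4(1+\mathsf{SNR})$, and neither applies to other matrices.

A designed matrix might plausibly do better. The quantity $L(n,k)$ comes from the largest of $n-k$ and the smallest of $k$ nearly independent noise variables. A designer can make these variables strongly dependent, in the hope that errors arrive in rare bursts and most trials have no error at all. We show that this cannot help.

### A. Related Work

Necessary conditions based on Fano's inequality or channel capacity appear in [2]–[5]. Such arguments can be applied to general matrices, but they produce the factors $\log(n/k)$ and $\log(n-k)$ in place of $L(n,k)$. Reeves and Gastpar [6] give bounds for general matrices when $k/n$ is fixed and a constant fraction of errors is allowed. Sharp thresholds for random matrices in several regimes are in [7], [8], and [7] develops the analogy with multiple access.

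The closest results concern the expected number of errors. Revealing all components but one gives a lower bound on this expectation, and the bound diverges below the threshold defined by $L(n,k)$. This argument is used by Genovese, Jin, Wasserman and Yao [9] and, for general normalized designs, by Ji and Jin [10].

A large expected number of errors is compatible with exact recovery in almost every trial. Sharp bounds on the *probability* of recovery have therefore relied on independence or weak dependence. See [11] for orthogonal designs, [12] for Gaussian designs, and [13] for thresholding of directly observed signals in dependent noise. We know of no earlier bound on this probability that reaches $L(n,k)$ for every matrix when $k=n^\vartheta$, $0<\vartheta<1$.

Two of our tools are borrowed. Lemma 2 is a shift inequality of Gaussian type, a subject developed in [14], [15]. We prove it by Stein's method for completeness. Theorem 2 uses Gaussian interpolation on Vitale's representation of the Wills functional [16], following Mourtada's comparison theorem [17].

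### B. Preview of Main Results

Theorem 1 bounds the joint generating function of the numbers of false alarms and missed detections, for any matrix, by its optimal value for $n$ separate scalar channels. Theorem 2 is a version for arbitrary codebooks.

Theorem 3 deduces a strong converse with the factor $L(n,k)$ for all matrices and estimators. It removes the factor 4 from the gap in [1]. It also covers partial recovery, which [1] raised as an open issue. Theorem 4 gives the optimal number of measurements for sublinear sparsity and fixed $\gamma=\mathsf{MAR}\cdot\mathsf{SNR}$.

**TABLE I.** Measurements for exact recovery of the worst signal with given SNR and MAR. Here $k\to\infty$, $k\le n/2$, and factors $1\pm\delta$ are omitted.

| Condition | Number of measurements | Source |
|---|---|---|
| Necessary: Gaussian matrix, ML | $2k\log(n-k)/\gamma+k-1$ | [1] |
| Necessary: any matrix with $\Vert A\Vert_F^2\le n$, any estimator | $2kL(n,k)/\gamma$ | Theorem 3 |
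| Sufficient: Gaussian matrix, thresholding | $2(1+\mathsf{SNR})kL(n,k)/\gamma$ | [1] |
| Optimal over all such matrices, for $k=o(n)$ and fixed $\gamma$ | $\max\Big\{\dfrac{2kL(n,k)}{\gamma},\dfrac{2k\log(n/k)}{\log(1+\gamma)}\Big\}$ | Theorem 4 |

### C. Paper Organization

Section II fixes the model. Section III states the product inequalities, Section IV the necessary condition, and Section V the matching sufficient conditions. Section VI concludes. The Appendix contains the proofs.

## II. PROBLEM STATEMENT

We observe
$$y=Ax+d,\qquad d\sim\mathcal N(0,I_m/m), \tag{1}$$
where $d$ is independent of $x$ and $A$ has columns $a_1,\dots,a_n$. The sparsity pattern is $I=\{j:x_j\ne0\}$. An estimator $\hat I$ may be randomized and may depend on $y$, on $A$ and on the distribution of $x$. Its errors are counted by
$$N_{\rm FA}=|\hat I\setminus I|,\qquad N_{\rm MD}=|I\setminus\hat I| .$$
Logarithms are natural and a prime denotes transposition. We write $\phi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail.

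### A. Normalizations

For a vector with $k$ nonzero entries we follow [1] and set
$$\mathsf{SNR}=\|x\|^2,\qquad \mathsf{MAR}=\frac{\min_{j\in I}x_j^2}{\|x\|^2/k},\qquad \gamma=\mathsf{MAR}\cdot\mathsf{SNR}.$$
The smallest nonzero magnitude is thus $\sqrt{\gamma/k}$.

Call $A$ *admissible* if $\|A\|_F^2\le n$. For a signal with uniformly random positions and signs, this says that $\mathbf E\|Ax\|^2/\mathbf E\|d\|^2\le\mathsf{SNR}$. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1/m)$ entries.

Our converses use the following *test signal*. It has $k-1$ entries equal to $\sqrt{\gamma/k}$ and one distinguished entry equal to $\sqrt{\mathsf{SNR}-(k-1)\gamma/k}$, placed at uniformly random distinct positions. Every realization has exactly the prescribed SNR and MAR.

### B. Exact and Partial Recovery

Given integers $r_0,r_1\ge1$, we say that an estimator *succeeds* if $N_{\rm FA}<r_0$ and $N_{\rm MD}<r_1$. Put
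$$N_0=\frac{n-k}{r_0},\qquad N_1=\frac{k}{r_1},\qquad L=\Big(\sqrt{\log N_0}+\sqrt{\log N_1}\Big)^2 . \tag{2}$$
Exact recovery is the case $r_0=r_1=1$, in which $L=L(n,k)$.

## III. PRODUCT INEQUALITY FOR ARBITRARY MATRICES

**Theorem 1:** Let $x_1,\dots,x_n$ be independent real random variables, let $A$ be any matrix, and let $\alpha,\beta\in[0,1]$. Set $\mu_j=\sqrt m\,\|a_j\|\,|x_j|$ and
$$\psi_j=\min_{t\in[-\infty,\infty]}\Big\{(1-\alpha)\Pr(x_j=0)\,Q(t)+(1-\beta)\,\mathbf E\big[1_{\{x_j\neq0\}}Q(\mu_j-t)\big]\Big\}. \tag{3}$$
Then every estimator satisfies
$$\mathbf E\big[\alpha^{N_{\rm FA}}\beta^{N_{\rm MD}}\big]\le\prod_{j=1}^n(1-\psi_j), \tag{4}$$
where $0^0=1$. If the columns are nonzero and mutually orthogonal and $x\ge0$, componentwise thresholding attains equality.

*Proof:* See Appendix B. ∎

*Remarks:*

1) For $\alpha=\beta=0$, the left side is $\Pr(\hat I=I)$, and $\psi_j$ is the Bayes error for deciding whether $x_j=0$ from $\mu_j+\mathcal N(0,1)$. So for nonnegative independent components and given column energies relative to the noise, no matrix outperforms orthogonal signaling, at any finite problem size.

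2) The theorem does not follow from revealing the other components to each of $n$ tests, because such tests can violate (4). Let all columns be the same unit vector, let $x_j\in\{0,s\}$, and put $\mu=s\sqrt m$. All the aided tests then see the same noise variable. With a common threshold $t$, they are all correct with probability at least $\Phi(t)-\Phi(t-\mu)$, however large $n$ is.

3) The comparison of generating functions cannot be strengthened to stochastic domination of the error count. Take two independent fair components in $\{0,s\}$. With orthonormal columns, the least possible probability that both decisions are wrong is $Q(\mu/2)^2$. With equal unit columns, choosing between $(0,0)$ and $(s,s)$ makes it $Q(0)Q(\mu)$. This is smaller, by strict log-concavity of $Q$.

The next theorem allows each component to be a codeword from an arbitrary codebook, when the goal is to identify all codewords.

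**Theorem 2:** Let finitely many users send independent messages, each with an arbitrary distribution on a finite set and an arbitrary codebook in $\mathbb R^m$. A receiver observes the sum of the codewords in white Gaussian noise. Its probability of decoding all messages correctly is at most $\prod_jP_j$, where $P_j$ is the optimal probability of correct decoding when user $j$ transmits alone in the same noise.

*Proof:* See Appendix C. ∎

## IV. NECESSARY CONDITION FOR EVERY MATRIX AND ESTIMATOR

The components of an exactly $k$-sparse vector are dependent, but removing this dependence costs little.

**Corollary 1:** Let $1\le k<n$, and let $x$ equal $s>0$ on a uniformly random set of size $k$ and zero elsewhere. For every matrix and estimator,
$$\mathbf E\big[\alpha^{N_{\rm FA}}\beta^{N_{\rm MD}}\big]\le\sqrt{8k}\,\exp\Big(-\sum_j\psi_j\Big), \tag{5}$$
where $\psi_j$ is computed from (3) with $\Pr(x_j=s)=k/n=1-\Pr(x_j=0)$.

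*Proof:* Apply Theorem 1 to the same estimator and i.i.d. components with this distribution. Conditioned on $|I|=k$, the pattern is uniform. That event has probability at least $1/\sqrt{8k}$ by (F2) of Appendix F, and the quantity being averaged is nonnegative. ∎

**Theorem 3:** Fix $\delta\in(0,1)$. Let $k$, $m$, $r_0$, $r_1$, $\mathsf{SNR}$ and $\mathsf{MAR}$ depend on $n$, with $k\le n/2$ and $N_0,N_1\to\infty$. Suppose that
$$m\le\frac{2(1-\delta)\,kL}{\mathsf{MAR}\cdot\mathsf{SNR}} . \tag{6}$$
Then the probability of success on the test signal tends to zero, uniformly over admissible matrices and estimators. For exact recovery, it is at most $\exp(-k^{\delta/5})$ for all large $n$.

*Proof:* See Appendix D. ∎

*Remarks:*

1) For $k=n^\vartheta$, the factor $L(n,k)$ is asymptotically $(1+\sqrt\vartheta)^2$ times the factor $\log(n-k)$ in [1, Thm. 1]. At $k=\sqrt n$ the improvement is about $2.91$.

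2) Convergence to zero also holds for any random matrix that is independent of $(x,d)$ and has $\|A\|_F^2/n\to1$ in probability. One conditions on $A$ and absorbs a rescaling into $\delta$. This includes Gaussian matrices.

3) Theorem 3 is a statement about the worst signal with given SNR and MAR, whereas [1, Thm. 1] applies to ML for every such signal. Condition (6) also omits the additive $k-1$ of that theorem, which is of lower order when $\gamma=o(\log n)$.

4) For unit-norm columns and $\mu=s\sqrt m$, Corollary 1 gives
$$\Pr(\hat I=I)\le\sqrt{8k}\,e^{-\Psi},\qquad \Psi=\min_t\{(n-k)Q(t)+kQ(\mu-t)\}.$$
With orthonormal columns, thresholding at $t$ succeeds with probability $\Phi(t)^{n-k}\Phi(\mu-t)^k$. At the minimizing $t$, this is $e^{-(1+o(1))\Psi}$ if $k\le n/2$ and $\Psi=o(k)$. The exponent of the bound is therefore exact when $m\ge n$ and $\log k\ll\Psi\ll k$.

## V. MATCHING SUFFICIENT CONDITIONS

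We first record a routine extension of [1, Thm. 2] to partial recovery.

**Proposition 1:** Fix $\delta>0$. Let $A$ be Gaussian, let $N_0,N_1\to\infty$, and suppose that
$$m\ge\frac{2(1+\delta)(1+\mathsf{SNR})\,kL}{\mathsf{MAR}\cdot\mathsf{SNR}} .$$
For every sequence of signals with these parameters, the estimator
$$\hat I=\big\{j:\sqrt m\,|a_j'y|>\|y\|\sqrt{2\log N_0}\big\}$$
succeeds with probability tending to one.

*Proof:* See Appendix E. ∎

Thus, for every error budget covered by Theorem 3, redesigning both the matrix and the estimator saves at most a factor $1+\mathsf{SNR}$ asymptotically. In particular, (6) is sharp when $\mathsf{SNR}\to0$. The next theorem shows that it is also sharp over a range of nonvanishing SNRs.

**Theorem 4:** Fix $\gamma=\mathsf{MAR}\cdot\mathsf{SNR}\in(0,\infty)$ and $\delta\in(0,1)$. Let $k\to\infty$ with $k/n\to0$, and put
$$m^*=\max\Big\{\frac{2kL(n,k)}{\gamma},\ \frac{2k\log(n/k)}{\log(1+\gamma)}\Big\}. \tag{7}$$

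(a) If $m\le(1-\delta)m^*$, then $\limsup\Pr(\hat I=I)\le1-\delta$ on the test signal, for all admissible matrices and all estimators.

(b) If $m\ge(1+\delta)m^*$, then ML with a Gaussian matrix has $\Pr(\hat I=I)\to1$ for every sequence of $k$-sparse signals with this $\gamma$.

*Proof:* See Appendix E. ∎

*Remarks:*

1) The second term of (7) is the classical capacity bound [4], and part (b) uses standard union bounds of the kind found in [2], [7], [8]. The new ingredient is that the first term holds for every matrix.

2) The first term is often the larger one. For $k=\sqrt n$ and large $n$, it determines $m^*$ whenever $\gamma\le16$.

## VI. CONCLUSIONS

The results limit what measurement design can add to the conditions of [1].

- *Correlated columns cannot concentrate errors usefully.* For independent components, the probability of exact recovery never exceeds the product of the scalar detection probabilities.
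- *The factor $L(n,k)$ is intrinsic.* For $k\to\infty$ and $k\le n/2$, every admissible matrix and every estimator incurs it on the worst signal. Only the self-noise factor $1+\mathsf{SNR}$ in the thresholding condition can be reduced.
- *Gaussian matrices are optimal to first order* when $k\to\infty$, $k=o(n)$ and $\mathsf{MAR}\cdot\mathsf{SNR}$ is fixed.

We have not identified the best matrix for exactly $k$ nonzero entries at finite size, where (5) loses a factor $\sqrt{8k}$. Theorem 4 does not cover growing $\mathsf{MAR}\cdot\mathsf{SNR}$, and none of the results covers adaptive measurements.

## APPENDIX

### A. A Shift Inequality

Let $\mathcal G$ be the class of bounded integrable functions $g:\mathbb R^m\to(0,\infty)$ for which $\log g(y)+\|y\|^2/2$ is convex. It contains the standard Gaussian density.

**Lemma 1:** The maximum of two members of $\mathcal G$ is in $\mathcal G$. If $g\in\mathcal G$ and $\nu$ is a finite nonzero positive measure, then $\int g(\cdot-v)\,\nu(dv)\in\mathcal G$.

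*Proof:* Both operations preserve positivity, boundedness and integrability. A maximum of convex functions is convex. For each $v$, the function $g(y-v)e^{\|y\|^2/2}$ is log-convex in $y$, because $\|y\|^2-\|y-v\|^2$ is affine. Mixtures of log-convex functions are log-convex by Hölder's inequality. ∎

**Lemma 2:** Let $W$ have a probability density $g\in\mathcal G$. If $R$ is measurable and $\Pr(W\in R)=Q(t)$, then for every $v\in\mathbb R^m$,
$$\Pr(W+v\in R)\le Q(t-\|v\|).$$

*Proof:* If $t=\pm\infty$, then $R$ or its complement is Lebesgue null and the claim is trivial. So assume neither is null.

Convolving $g$ with a narrow Gaussian keeps it in $\mathcal G$ by Lemma 1, and changes it arbitrarily little in $L^1$. We may therefore assume that $g$ is smooth with integrable gradient. Fix a unit vector $e$ and let $S=-\partial_e\log g$. Membership in $\mathcal G$ gives $\partial_eS\le1$.

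We first show that, for every real $\tau$,
$$\mathbf E\,(S(W)-\tau)_+\le c:=\phi(\tau)-\tau Q(\tau). \tag{8}$$
For standard normal $Z$, we have $c=\mathbf E(Z-\tau)_+>0$ and $\tau+c=\mathbf E\max(Z,\tau)>0$. Define
$$f(u)=\begin{cases}c\,\Phi(u)/\phi(u),&u\le\tau,\\[2pt] 1-(\tau+c)\,Q(u)/\phi(u),&u\ge\tau.\end{cases}$$
The two formulas agree at $\tau$, and differentiation gives
$$f'(u)-uf(u)=c-(u-\tau)_+ .$$
Hence $f$ is continuously differentiable. Since $\Phi/\phi$ increases and $Q/\phi$ decreases, $f$ is increasing, with values in $(0,1)$. It follows that
$$\partial_e\big(g\,f(S)\big)=g\big[f'(S)\,\partial_eS-Sf(S)\big]\le g\,\big[c-(S-\tau)_+\big].$$
The right side is integrable, because $gS=-\partial_eg$. On almost every line parallel to $e$, both $g$ and $\partial_eg$ are integrable, so $gf(S)$ tends to zero at both ends. Integrating along these lines and then over them proves (8).

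Now let $P(h)=\Pr(W+he\in R)\in(0,1)$. By (8), for every $\tau$,
$$\frac{dP}{dh}=\mathbf E\big[S(W)1_{\{W+he\in R\}}\big]\le\tau P(h)+\phi(\tau)-\tau Q(\tau).$$
Choose $\tau$ with $Q(\tau)=P(h)$. Then $dP/dh\le\phi(\Phi^{-1}(P))$, so $\Phi^{-1}(P(h))$ has derivative at most one. Since $\Phi^{-1}(P(0))=-t$, we obtain $P(h)\le\Phi(h-t)=Q(t-h)$ for $h\ge0$. ∎

### B. Proof of Theorem 1

The idea is to absorb the components into the noise one at a time, together with the optimal decisions about them. Lemma 1 keeps the resulting noise in $\mathcal G$, and Lemma 2 shows that it hides the next component at least as well as Gaussian noise does.

Multiply (1) by $\sqrt m$, so that the noise is standard and the columns are $v_j=\sqrt m\,a_j$. For a value $\xi$ and a decision $b\in\{0,1\}$, define a gain by
$$u(0,0)=1,\qquad u(0,1)=\alpha,\qquad u(\xi,0)=\beta,\qquad u(\xi,1)=1\qquad(\xi\ne0).$$
With $b_j=1_{\{j\in\hat I\}}$, we have $\alpha^{N_{\rm FA}}\beta^{N_{\rm MD}}=\prod_ju(x_j,b_j)$.

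*1) An envelope for all estimators:* Let $g_0$ be the standard Gaussian density on $\mathbb R^m$, and define
$$g_j(y)=\max_{b\in\{0,1\}}\mathbf E\big[u(x_j,b)\,g_{j-1}(y-x_jv_j)\big]. \tag{9}$$
Suppose $g_{j-1}\in\mathcal G$. By Lemma 1, each of the two functions in the maximum is either in $\mathcal G$ or identically zero. They are not both zero, since $u(\xi,0)+u(\xi,1)\ge1$. Hence every $g_j$ is in $\mathcal G$.

By independence and induction on $j$, for every $y$ and all fixed $b_1,\dots,b_j$,
$$\mathbf E\Big[\prod_{i\le j}u(x_i,b_i)\ g_0\Big(y-\sum_{i\le j}x_iv_i\Big)\Big]\le g_j(y).$$
Take $j=n$, let $b$ be the decision of the estimator at $y$, and integrate over $y$. After averaging over any randomization, this gives
$$\mathbf E\big[\alpha^{N_{\rm FA}}\beta^{N_{\rm MD}}\big]\le\int g_n . \tag{10}$$

*2) One step of the recursion:* Let $W$ be independent of $x_j$, with density $g_{j-1}/\int g_{j-1}$. Let $R$ be the set on which $b=1$ attains the maximum in (9). Integrating (9) over $R$ and its complement gives
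$$\frac{\int g_j}{\int g_{j-1}}=1-(1-\alpha)\Pr(x_j=0)\Pr(W\in R)-(1-\beta)\Pr(x_j\ne0,\ W+x_jv_j\notin R).$$
Write $\Pr(W\in R)=Q(t)$. Lemma 2 shows that
$$\Pr(W+x_jv_j\notin R\mid x_j)\ge Q(\mu_j-t).$$
The ratio is therefore at most $1-\psi_j$. Since $\int g_0=1$, (10) yields (4).

*3) Equality:* For orthogonal columns and $x\ge0$, the statistics $v_j'y/\|v_j\|$ equal $\mu_j+Z_j$, with $Z_j$ i.i.d. standard normal and independent of $x$. Compare each statistic with the minimizing $t$ in (3). The $n$ gains are then independent, with means $1-\psi_j$. ∎

### C. Proof of Theorem 2

By grouping users and using induction, it suffices to treat two users. Scale the noise to be standard. Let the codewords be $u_i$ and $v_j$, with positive probabilities $p_i$ and $q_j$. Codewords need not be distinct.

For $\rho\in[0,1]$, let $Z_1,Z_2$ be jointly Gaussian standard vectors with cross-covariance $\rho I_m$. Define
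$$\ell_{ij}=\log(p_iq_j)+\langle u_i,Z_1\rangle+\langle v_j,Z_2\rangle-\tfrac12\|u_i\|^2-\tfrac12\|v_j\|^2-\rho\langle u_i,v_j\rangle .$$
At $\rho=1$,
$$\mathbf E\max_{i,j}e^{\ell_{ij}}=\int\max_{i,j}\,p_iq_j\,g_0(y-u_i-v_j)\,dy,$$
which is the optimal probability of joint decoding. At $\rho=0$, the same expectation factors as $P_1P_2$.

Index pairs by $a=(i,j)$ and $b=(i',j')$. For $\omega>1$, set
$$H=\Big(\sum_ae^{\omega\ell_a}\Big)^{1/\omega},\qquad \pi_a=\frac{e^{\omega\ell_a}}{H^\omega}.$$
The derivatives of $H$ with respect to $\ell$ are
$$\partial_aH=H\pi_a,\qquad \partial_a\partial_bH=H\big(\omega\pi_a1_{\{a=b\}}-(\omega-1)\pi_a\pi_b\big).$$
They are bounded by a constant times $\sum_ae^{\ell_a}$, so Gaussian integration by parts applies.

The covariance of $\ell$ is affine in $\rho$, with derivative $\dot C_{ab}=\langle u_i,v_{j'}\rangle+\langle u_{i'},v_j\rangle$. The mean of $\ell_a$ has derivative $-\dot C_{aa}/2$. Consequently
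$$\frac{d}{d\rho}\mathbf EH=\frac{\omega-1}{2}\,\mathbf E\Big[H\Big(\sum_a\pi_a\dot C_{aa}-\sum_{a,b}\pi_a\pi_b\dot C_{ab}\Big)\Big]=\frac{\omega-1}{2}\,\mathbf E\Big[H\sum_{a,b}\pi_a\pi_bD_{ab}\Big],$$
where $D_{ab}=\langle u_i-u_{i'},v_j-v_{j'}\rangle$.

Exchanging $j$ and $j'$ reverses the sign of $D_{ab}$. By the definition of $\ell$, it multiplies $\pi_a\pi_b$ by $e^{\omega\rho D_{ab}}$. Therefore
$$\sum_{a,b}\pi_a\pi_bD_{ab}=\frac12\sum_{a,b}\pi_a\pi_b\,D_{ab}\big(1-e^{\omega\rho D_{ab}}\big)\le0 .$$
So $\mathbf EH$ at $\rho=1$ is at most its value at $\rho=0$. Letting $\omega\to\infty$ and using dominated convergence completes the proof. ∎

### D. Proof of Theorem 3

Condition on the position of the distinguished entry and subtract its contribution from $y$. The remaining signal equals $s=\sqrt{\gamma/k}$ on a uniform $(k-1)$-subset of $n-1$ positions. Restricting $\hat I$ to these positions does not increase either error count. We apply Corollary 1 with
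$$p=\frac{k-1}{n-1},\qquad \theta=\log k,\qquad \alpha=e^{-\theta/r_0},\qquad\beta=e^{-\theta/r_1}.$$
Success implies $\alpha^{N_{\rm FA}}\beta^{N_{\rm MD}}\ge k^{-2}$, so
$$\Pr(\text{success})\le 3k^{5/2}\exp\Big(-\sum_j\psi_j\Big). \tag{11}$$

Let $\epsilon=\delta/4$, so that $(1-\delta)(1+\epsilon)\le(1-\epsilon)^2$. At most $n/(1+\epsilon)$ columns of an admissible matrix have $\|a_j\|^2>1+\epsilon$. For large $n$, at least $\epsilon n/2$ of the remaining positions therefore have $\|a_j\|^2\le1+\epsilon$. By (6), these positions satisfy
$$\sqrt m\,\|a_j\|\,s\le t_0+t_1,\qquad t_i=(1-\epsilon)\sqrt{2\log N_i}.$$

Fix such a position. Every $t$ satisfies either $t\le t_0$ or $\sqrt m\|a_j\|s-t\le t_1$. By (F1), $Q(t_i)\ge N_i^{\epsilon-1}$ for large $n$. We also have
$$1-p\ge\frac{r_0N_0}{n},\qquad p\ge\frac{r_1N_1}{2n},\qquad 1-e^{-\theta/r_i}\ge\tfrac12\min\{1,\theta/r_i\}.$$
Substituting these bounds into (3) gives
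$$\psi_j\ge\frac{\Omega}{4n},\qquad \Omega=\min_{i\in\{0,1\}}\ \min\{r_i,\theta\}\,N_i^{\epsilon}.$$
Thus $\sum_j\psi_j\ge\epsilon\Omega/8$.

If $r_i\ge\theta$, the $i$th term in $\Omega$ is $\theta N_i^\epsilon$. Otherwise it is $r_iN_i^\epsilon\ge(r_iN_i)^\epsilon\ge k^\epsilon$, using $n-k\ge k$. Since $N_0$, $N_1$ and $k$ all tend to infinity, $\Omega/\log k\to\infty$. The right side of (11) therefore tends to zero.

For exact recovery, $\Omega\ge k^{\delta/4}$, so (11) is eventually at most $\exp(-k^{\delta/5})$. ∎

### E. Proofs of Proposition 1 and Theorem 4

*1) Proposition 1:* Given $y$, Gaussian conditioning shows that $\sqrt m\,a_j'y/\|y\|$ has the distribution
$$\mathcal N\Big(\frac{\sqrt m\,x_j\|y\|}{1+\mathsf{SNR}},\ 1-\frac{x_j^2}{1+\mathsf{SNR}}\Big).$$
By (F1), $\mathbf EN_{\rm FA}=2(n-k)Q(\sqrt{2\log N_0})=o(r_0)$.

Since $m\to\infty$, with probability tending to one $\|y\|^2\ge(1+\mathsf{SNR})/(1+\delta)$. For such $y$, each $j\in I$ has a conditional mean of magnitude at least $\sqrt{2L}$. Hence $\mathbf E[N_{\rm MD}\mid y]\le kQ(\sqrt{2\log N_1})=o(r_1)$. Markov's inequality completes the proof. ∎

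*2) Theorem 4(a):* For those $n$ at which the first term of (7) is the larger, Theorem 3 applies. For the others, remove the distinguished entry as in Appendix D.

The covariance of the remaining signal has largest eigenvalue $s^2p(n-k)/(n-2)\le\gamma/n$. Its image under an admissible matrix thus has covariance of trace at most $\gamma$. By the Gaussian maximum-entropy bound, the mutual information between the remaining pattern and $y$ is at most
$$\tfrac m2\log(1+\gamma)\le(1-\delta)\,k\log(n/k).$$
Since $\log\binom{n-1}{k-1}\ge(k-1)\log(n/k)$, Fano's inequality bounds the probability of exact recovery by $1-\delta+o(1)$. ∎

*3) Theorem 4(b):* Rescale so that $A$ and $d$ have standard normal entries. With $c_0=2/\log(1+\gamma)$, we have $m\ge c_0k\log(n/k)$, so $k=o(m)$.

Let $P_J^\perp$ be the projection onto the orthogonal complement of the columns indexed by $J$. ML minimizes $\|P_J^\perp y\|$ over sets $J$ of size $k$. Let $\hat x$ be the least-squares estimate on $I$, with residual $w=P_I^\perp y$. For a competitor $J\ne I$, put $\ell=|J\setminus I|=|I\setminus J|$. Choose $\eta\in(0,1)$ such that
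$$(1-\eta)\sqrt{1+\delta}>\frac{1+\eta}{1-\eta}, \tag{12}$$
and set $\epsilon=\min\{1/2,\ c_0\eta^2/32\}$ and $\lambda=(1-\eta)\sqrt m$.

*Competitors with $\ell\le\epsilon k$.* For large $n$ there are at most $\exp(2\epsilon m/c_0)\le\exp(\eta^2m/16)$ sets of $\lfloor\epsilon k\rfloor$ indices. Apply (F3) with $t=\eta\sqrt m/2$ and take a union bound. With probability tending to one, $\|Ah\|\ge\lambda\|h\|$ for every $h$ that has at most $\epsilon k$ nonzero entries outside $I$.

Given $A_I$ with smallest singular value at least $\lambda$, the errors $\hat x_j-x_j$ are centered Gaussians of variance at most $\lambda^{-2}$. Given $(A_I,d)$, each $a_l'w$ with $l\notin I$ is $\mathcal N(0,\|w\|^2)$. Also, $\|w\|^2$ is chi-squared with $m-k$ degrees of freedom. So by (F1) and (F4), with probability tending to one,
$$\lambda\min_{j\in I}|\hat x_j|\ge(1-\eta)\sqrt{m\gamma/k}-\sqrt{2\log k},$$
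$$\max_{l\notin I}\frac{|a_l'w|}{\lambda}\le\frac{1+\eta}{1-\eta}\sqrt{2\log(n-k)} .$$
The first bound exceeds the second, by (12) and $m\gamma/k\ge2(1+\delta)L(n,k)$. For any $z$ supported on $J$, completing the square in each $z_l$ gives
$$\|y-Az\|^2-\|w\|^2=\|A(z-\hat x)\|^2-2\sum_{l\in J\setminus I}z_l\,a_l'w\ \ge\sum_{j\in I\setminus J}\lambda^2\hat x_j^2-\sum_{l\in J\setminus I}\frac{(a_l'w)^2}{\lambda^2}>0 .$$
Hence no such $J$ is selected.

*Competitors with $\ell>\epsilon k$.* For $K\subseteq I$, the variable $\|P_K^\perp y\|^2/(1+\|x_{I\setminus K}\|^2)$ is chi-squared with $m-|K|$ degrees of freedom. Apply (F4) with $u=(k/m)^{1/4}$. With probability tending to one, all $2^k$ of these variables are $(1+o(1))m$, uniformly in $K$.

Condition on $(A_I,d)$ in this event and take $K=I\cap J$. After projection by $P_K^\perp$, the columns in $J\setminus I$ span a uniformly random $\ell$-dimensional subspace of a space of dimension $m-k+\ell$. Therefore
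$$\frac{\|P_J^\perp y\|^2}{\|P_K^\perp y\|^2}\sim\mathrm{Beta}\Big(\frac{m-k}2,\frac\ell2\Big).$$
For $J$ to tie or beat $I$, this ratio must be at most $(1+o(1))/(1+\gamma\ell/k)$. By (F5) and concavity of the logarithm, the probability of this is at most
$$\exp\Big(-\frac{m\ell}{2k}\log(1+\gamma)+o(m)\Big).$$
The number of competitors with a given $\ell$ is at most
$$2^k(en/\ell)^\ell\le\exp\big(\ell\log(n/k)+o(m)\big)\le\exp\Big(\frac{m\ell\log(1+\gamma)}{2k(1+\delta)}+o(m)\Big).$$
The product of these two bounds is exponentially small in $m$, uniformly for $\epsilon k<\ell\le k$. Summing over $\ell$ completes the proof. ∎

### F. Standard Estimates

**(F1)** As $N\to\infty$, $Q(\sqrt{2\log N})=o(1/N)$. For fixed $\epsilon\in(0,1)$ and large $N$, $Q((1-\epsilon)\sqrt{2\log N})\ge N^{\epsilon-1}$. Both follow from $Q(t)\sim\phi(t)/t$.

**(F2)** For $1\le k<n$, a binomial variable with parameters $n$ and $k/n$ equals $k$ with probability at least $(8k(n-k)/n)^{-1/2}$ [18, Lemma 17.5.1].

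**(F3)** For $q\le m$ and $t>0$, the smallest singular value of an $m\times q$ standard Gaussian matrix is below $\sqrt m-\sqrt q-t$ with probability at most $e^{-t^2/2}$ [19, Thm. II.13].

**(F4)** If $X$ is chi-squared with $r$ degrees of freedom, then $\Pr(|X/r-1|>u)\le2e^{-ru^2/8}$ for $0<u<1$.

**(F5)** If $B\sim\mathrm{Beta}(a,b)$ with $b\ge1$, dropping the factor $(1-v)^{b-1}$ from the density at $v$ gives
$$\Pr(B\le u)\le u^a\,\frac{\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)} .$$
For $a\le m$ and $b\le k+1$, the ratio of gamma functions is at most $\binom{m+k}{k}$. This is $e^{o(m)}$ when $k=o(m)$.
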